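\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Short Proof of Superlinear Convergence for\\ Hybrid Newton--BFGS High-index Saddle Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yin, Zhang and Zhang that the hybrid Newton--BFGS high-index saddle dynamics converges locally and $Q$-superlinearly. Although the stable subspace moves during the iteration, we measure the BFGS matrix with one fixed weight, which is small but positive on the unstable subspace of the saddle point. This gives a Lyapunov function that decreases at each step by at least the square of the ratio of successive errors. Well-definedness, linear contraction with any prescribed factor, and superlinear convergence then follow together, under the original hypotheses. The same inequality yields an explicit error bound of order $n^{-n/2}$ after $n$ steps.
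\end{abstract}

\section{Introduction}

The saddle points of an energy function govern transitions between its local minima, and computing them is a basic task in physics and chemistry. High-index saddle dynamics (HiSD)~\cite{hisd} finds a saddle point of given index by moving uphill along the lowest eigenvectors of the Hessian and downhill in all other directions. It is the main tool for constructing solution landscapes~\cite{pathway}.

The basic discrete scheme converges linearly, at a rate that deteriorates with the condition number~\cite{luo}. Remedies include preconditioning~\cite{precond}, curvature scaling~\cite{scs}, and trust regions~\cite{tr}. Yin, Zhang and Zhang~\cite{YZZ} introduced a hybrid method that takes a Newton step on the unstable subspace and a BFGS step on the stable subspace. Their main result~\cite[Theorem~4.4]{YZZ} is local linear and $Q$-superlinear convergence of its full-memory version.

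Their proof, the only one we know, follows the stable subspace as it moves. It uses a perturbation bound for matrix square roots, two sequences of matrix errors with estimates for passing between them, and a separate argument that the full BFGS matrix stays bounded. After linear convergence is obtained, a second stage proves a projected Dennis--Mor\'e condition and converts it into a bound on the Newton residual.

For minimization, the classical analysis of BFGS rests on a Frobenius norm weighted by the Hessian at the solution. Bounded deterioration in this norm is due to Broyden, Dennis and Mor\'e~\cite{BDM}, and the telescoping argument for superlinear convergence goes back to~\cite{BDM,DM}. Explicit rates of order $n^{-n/2}$ were obtained by Rodomanov and Nesterov~\cite{RN} and by Jin and Mokhtari~\cite{JM}. Secant pairs on a moving subspace also occur in reduced Hessian methods for constrained optimization~\cite{NO,BN}, where the updated matrix is compared with the reduced Hessian at the solution.

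The hybrid method has an additional difficulty. Its BFGS matrix acts on the whole space, and all of its blocks affect the iteration, but only the stable block is assumed to be accurate initially. We handle this within the classical framework by giving the other blocks a small positive weight. The device resembles the diagonal scaling used to construct a matrix norm close to the spectral radius~\cite[Lemma~5.6.10]{HJ}. Our contributions are the following.
\begin{enumerate}
\item We introduce one fixed error measure that both controls the stable block and bounds the whole BFGS matrix. It removes the need for square-root perturbation, for passing between subspaces, and for a separate boundedness argument.
\item We derive the whole theorem from one Lyapunov inequality, which shows that the squares of the successive error ratios sum to at most $r^2$, where $r$ is the prescribed contraction factor. No second stage is needed.
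\item As by-products, we obtain an explicit rate, and we need the Lipschitz condition on the Hessian only at the saddle point.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} states two lemmas and proves the theorem, and Section~\ref{sec:concl} concludes. The lemmas are proved in Appendix~\ref{app}. The proofs use only calculus and linear algebra, and do not rely on any cited result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Saddle points and spectral projectors}

Let $E\in C^2(\mathbb R^d,\mathbb R)$ and $H(x):=\nabla^2E(x)$. Throughout, $x^*$ is a nondegenerate index-$k$ saddle point: $\nabla E(x^*)=0$, and $H_*:=H(x^*)$ has $k$ negative and $d-k$ positive eigenvalues. We write $P^+(x)$ and $P^-(x)$ for the orthogonal projectors onto the positive (stable) and negative (unstable) spectral subspaces of $H(x)$, and we abbreviate
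\[
P:=P^+(x^*),\qquad Q:=P^-(x^*)=I-P.
\]
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $B_R(x^*)$ is the open ball of radius $R$ about $x^*$.

\subsection{The BFGS update}

For a symmetric matrix $G$ and vectors with $\sigma^\top\eta>0$, the inverse-BFGS update is
\begin{equation}\label{eq:bfgs}
\mathcal B(G;\sigma,\eta):=
\Bigl(I-\frac{\sigma\eta^\top}{\sigma^\top\eta}\Bigr)G
\Bigl(I-\frac{\eta\sigma^\top}{\sigma^\top\eta}\Bigr)
+\frac{\sigma\sigma^\top}{\sigma^\top\eta}.
\end{equation}
It is symmetric, and it is positive definite if $G$ is. Indeed, its quadratic form at $z$ is at least $(\sigma^\top z)^2/\sigma^\top\eta$, and equals $z^\top Gz$ when $\sigma^\top z=0$. Substitution in \eqref{eq:bfgs} also gives the standard invariance
\begin{equation}\label{eq:invariance}
S\,\mathcal B(G;\sigma,\eta)\,S=\mathcal B(SGS;\,cS\sigma,\,cS^{-1}\eta)
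\end{equation}
for every invertible symmetric matrix $S$ and every $c>0$.

\section{The Hybrid Newton--BFGS HiSD Method}\label{sec:method}

We consider the iteration analyzed in~\cite[Section~4]{YZZ}, which has full memory, exact eigenpairs, unit step sizes, and no active safeguards. Put
\[
g_n:=\nabla E(x^{(n)}),\qquad H_n:=H(x^{(n)}),\qquad P_n^\pm:=P^\pm(x^{(n)}).
\]
The method starts from $x^{(0)}$ and $G_0=G_0^\top\succ0$, and terminates if $g_n=0$. Otherwise it takes the step
\begin{equation}\label{eq:step}
s_n=-\bigl(H_n^{-1}P_n^-+P_n^+G_nP_n^+\bigr)g_n,\qquad x^{(n+1)}=x^{(n)}+s_n,
\end{equation}
and updates the matrix with the projected secant pair:
\begin{equation}\label{eq:update}
\sigma_n=P_{n+1}^+s_n,\qquad \eta_n=P_{n+1}^+(g_{n+1}-g_n),\qquad
G_{n+1}=\mathcal B(G_n;\sigma_n,\eta_n).
\end{equation}
The iteration is \emph{well defined} if $\sigma_n^\top\eta_n>0$ at every step. In that case every $G_n$ is symmetric positive definite.

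\section{Local Superlinear Convergence}\label{sec:conv}

\subsection{Setting and assumptions}

\begin{assumption}[Regularity and spectral separation]\label{ass:reg}
There are constants $R,M>0$ and $0<\mu\le L$ such that, for every $x\in B_R(x^*)$, we have $\|H(x)-H_*\|\le M\|x-x^*\|$, and every eigenvalue $\lambda$ of $H(x)$ satisfies $\mu\le|\lambda|\le L$.
\end{assumption}

\begin{assumption}[Projected-step condition]\label{ass:step}
For a constant $\chi\in(0,1]$ given in advance, $\|\sigma_n\|\ge\chi\|s_n\|$ holds at each step that the method takes.
\end{assumption}

These are Assumptions~4.1 and~4.2 of~\cite{YZZ}, except that there the Lipschitz bound is required between any two points of the ball. We denote the position error and the error ratio by
\[
e_n:=x^{(n)}-x^*,\qquad \rho_n:=\|e_{n+1}\|/\|e_n\|.
\]
As in~\cite{YZZ}, the accuracy of $G_0$ is measured only on the stable subspace at $x^*$, by
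\[
\Delta_0^+:=\|P(G_0-H_*^{-1})P\|_F.
\]

\subsection{A fixed error measure}

Let $\kappa:=\sqrt{L/\mu}$. For a parameter $\theta\in(0,\sqrt L]$, to be chosen small, define
\begin{equation}\label{eq:measure}
S:=(H_*P)^{1/2}+\theta Q,\qquad D_n:=SG_nS-P,\qquad \Phi_n:=2\kappa\|D_n\|_F.
\end{equation}
The weight $S$ is symmetric positive definite, commutes with $P$, and does not depend on $n$. Whatever the value of $\theta$,
\begin{equation}\label{eq:S}
S^2P=H_*P,\qquad \|S\|\le\sqrt L,\qquad \|S^{-1}P\|\le1/\sqrt\mu.
\end{equation}

\begin{remark}
Because $\theta$ is positive, a bound on $\Phi_n$ is a bound on all of $G_n$. Because $\theta$ is small, $\Phi_0$ can be small even though $G_0$ is merely bounded outside its stable block. Negative powers of $\theta$ will appear only in remainder terms, and these are controlled by choosing the initial neighborhood after $\theta$.
\end{remark}

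\subsection{Technical lemmas}

The first lemma compares the data at $x$ with those at $x^*$ and bounds the initial error.

\begin{lemma}[Estimates at the saddle point]\label{lem:local}
Under Assumption~\ref{ass:reg}, if $t:=\|x-x^*\|<R$, then
\begin{equation}\label{eq:local}
\begin{gathered}
\|\nabla E(x)-H_*(x-x^*)\|\le\frac M2t^2,\qquad
\|H(x)^{-1}-H_*^{-1}\|\le\frac M{\mu^2}t,\\
\|P^\pm(x)-P^\pm(x^*)\|\le\frac{\sqrt d\,M}{2\mu}t.
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{eq:initial}
\Phi_0\le2\kappa L\Delta_0^++4\kappa\theta\sqrt{kL}\,\|G_0\|.
\end{equation}
\end{lemma}

The second lemma says that a step with a large error ratio must improve the matrix, up to a remainder proportional to the position error.

\begin{lemma}[One-step inequality]\label{lem:step}
Under Assumptions~\ref{ass:reg} and~\ref{ass:step}, there are $\varepsilon_0\in(0,R)$ and $C>0$, depending only on $d,R,M,\mu,L,\chi,\theta$, with the following property. If
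\[
G_n=G_n^\top\succ0,\qquad \Phi_n\le\tfrac12,\qquad 0<\|e_n\|\le\varepsilon_0,
\]
then $g_n\ne0$, $\sigma_n^\top\eta_n>0$, $\rho_n\le\frac12$, and
\begin{equation}\label{eq:onestep}
\Phi_{n+1}^2+\rho_n^2\le\Phi_n^2+C\|e_n\|.
\end{equation}
\end{lemma}

\subsection{Main convergence theorem}

The following statement is~\cite[Theorem~4.4]{YZZ}, with \eqref{eq:sum} and part~(iii) added.

\begin{theorem}[Linear and $Q$-superlinear convergence]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:step} hold, and let $\Gamma_0>0$, $r\in(0,1)$ and $R_0\in(0,R]$ be arbitrary. There are $\varepsilon\in(0,R_0)$ and $\delta>0$ such that, whenever
\[
G_0=G_0^\top\succ0,\qquad\|G_0\|\le\Gamma_0,\qquad\|x^{(0)}-x^*\|\le\varepsilon,\qquad\Delta_0^+\le\delta,
\]
the iteration \eqref{eq:step}--\eqref{eq:update} is well defined, can terminate only at $x^*$, and satisfies
\begin{equation}\label{eq:sum}
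\sum_n\rho_n^2\le r^2,
\end{equation}
where the sum runs over all steps taken. In particular:
\begin{enumerate}
\item[(i)] $\|e_{n+1}\|\le r\|e_n\|$ at every step, so the iterates stay in $B_{R_0}(x^*)$ and converge to $x^*$;
\item[(ii)] either $x^*$ is reached in finitely many steps, or $\|e_{n+1}\|/\|e_n\|\to0$;
\item[(iii)] $\|e_n\|\le(r/\sqrt n)^n\|e_0\|$ for every iterate with $n\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Decreasing $r$ strengthens the claim, so assume $r\le\frac12$. By \eqref{eq:initial}, we can fix $\delta$ and $\theta$ so small that $\Phi_0\le r/2$ for every admissible $G_0$. Take $\varepsilon_0$ and $C$ from Lemma~\ref{lem:step} for this $\theta$, and choose $\varepsilon\in(0,R_0)$ with $\varepsilon\le\varepsilon_0$ and $2C\varepsilon\le r^2/2$. Then the Lyapunov function
\[
\Psi_n:=\Phi_n^2+2C\|e_n\|
\]
satisfies $\Psi_0\le r^2$.

Suppose that $G_n=G_n^\top\succ0$, $\|e_n\|\le\varepsilon$ and $\Psi_n\le r^2$, as is the case for $n=0$. If $e_n=0$, the method terminates at $x^*$. Otherwise Lemma~\ref{lem:step} applies, since $\Phi_n\le r\le\frac12$. Thus the method takes a well-defined step with $2\|e_{n+1}\|\le\|e_n\|$. Adding $2C\|e_{n+1}\|\le C\|e_n\|$ to \eqref{eq:onestep} gives
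\begin{equation}\label{eq:lyapunov}
\Psi_{n+1}+\rho_n^2\le\Psi_n.
\end{equation}
The three hypotheses therefore hold at $n+1$, and by induction \eqref{eq:lyapunov} holds at every step. Summing it yields $\sum_n\rho_n^2\le\Psi_0\le r^2$.

Each term of this sum is at most $r^2$, which gives (i). If there are infinitely many terms, they tend to zero, which gives (ii). Finally, the inequality of arithmetic and geometric means gives $\prod_{j<n}\rho_j^2\le(r^2/n)^n$, which is (iii).
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

With the fixed weight \eqref{eq:measure}, the motion of the stable subspace is a perturbation of the same order as the Taylor remainder of the gradient, and it needs no separate analysis. The local convergence theory of the hybrid method then reduces to the inequality \eqref{eq:lyapunov}.

Like the result of~\cite{YZZ}, Theorem~\ref{thm:main} is conditional on the projected-step condition. That condition is used once, in \eqref{eq:p} below, to make the errors in the secant pair small relative to its length. It would be useful to find an update rule that makes the condition unnecessary, and to allow inexact eigenpairs.

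\appendix
\section{Proofs of the Technical Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:local}}

With $e=x-x^*$, the first two bounds in \eqref{eq:local} follow from
\[
\nabla E(x)-H_*e=\int_0^1\bigl(H(x^*+\tau e)-H_*\bigr)e\,d\tau,\qquad
H(x)^{-1}-H_*^{-1}=H(x)^{-1}\bigl(H_*-H(x)\bigr)H_*^{-1}.
\]
The third is an elementary case of the Davis--Kahan bound~\cite{DK}. If $H(x)v=\lambda v$ and $H_*w=\nu w$, then $v^\top(H(x)-H_*)w=(\lambda-\nu)v^\top w$. The number $v^\top(P^+(x)-P)w$ is zero if $\lambda$ and $\nu$ have the same sign. Otherwise it equals $\pm v^\top w$, and $|\lambda-\nu|\ge2\mu$. Summing squares over orthonormal eigenbases of the two matrices gives
\[
2\mu\|P^+(x)-P\|_F\le\|H(x)-H_*\|_F\le\sqrt d\,Mt.
\]
The bound for $P^-(x)=I-P^+(x)$ is the same.

For \eqref{eq:initial}, put $T=(H_*P)^{1/2}$. Since $S=T+\theta Q$, $T=TP=PT$ and $TH_*^{-1}T=P$,
\[
D_0=TP(G_0-H_*^{-1})PT+\theta\,TG_0Q+\theta\,QG_0S.
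\]
Now use $\|T\|,\|S\|\le\sqrt L$ and $\|Q\|_F=\sqrt k$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

We drop the index $n$ from $e,s,\sigma,\eta,\rho,G,D,\Phi$, mark the index $n+1$ by a subscript $+$, and set $t:=\|e\|$. The symbol $O(t^j)$ denotes a scalar, vector or matrix of norm at most $ct^j$, where $c$ depends only on $d,M,\mu,L,\chi,\theta$. We start with $\varepsilon_0=\min\{1,R/2\}$ and decrease it finitely many times, in terms of these constants only. Since $\Phi\le\frac12$, we have $D=O(1)$, and hence
\[
G=S^{-1}(P+D)S^{-1}=O(1).
\]

\emph{(i) The position.}
By \eqref{eq:S}, the matrix
\[
F:=PGPH_*-P=(S^{-1}P)\,D\,(SP)
\]
satisfies $\|F\|\le\kappa\|D\|_F\le\frac14$. Inserting \eqref{eq:local} into \eqref{eq:step} gives
\[
s=-\bigl(H_*^{-1}Q+PGP+O(t)\bigr)\bigl(H_*e+O(t^2)\bigr)=-(I+F)e+O(t^2),
\]
that is,
\begin{equation}\label{eq:e}
e_+=-Fe+O(t^2).
\end{equation}
For small $\varepsilon_0$ this gives $\rho\le\frac12$, and so $t/2\le\|s\|\le3t/2$. In particular $g_n\ne0$, and \eqref{eq:local} applies at $x^{(n+1)}$ as well.

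\emph{(ii) The matrix.}
By \eqref{eq:local}, $P_{n+1}^+=P+O(t)$ and $g_{n+1}-g_n=H_*s+O(t^2)$. Therefore
\[
\sigma=Ps+O(t^2),\qquad \eta=S^2Ps+O(t^2).
\]
Put $p:=SPs$. For small $\varepsilon_0$, Assumption~\ref{ass:step} gives
\begin{equation}\label{eq:p}
\|p\|\ge\sqrt\mu\,\|Ps\|\ge\sqrt\mu\,\bigl(\chi\|s\|-O(t^2)\bigr)\ge\sqrt\mu\,\chi t/4.
\end{equation}
Hence, with the unit vector $u:=p/\|p\|$,
\[
a:=\frac{S\sigma}{\|p\|}=u+O(t),\qquad b:=\frac{S^{-1}\eta}{\|p\|}=u+O(t).
\]
For small $\varepsilon_0$ we have $a^\top b=1+O(t)\ge\frac12$, and thus $\sigma^\top\eta=\|p\|^2a^\top b>0$. Moreover, both $ab^\top/a^\top b$ and $aa^\top/a^\top b$ equal $uu^\top+O(t)$. Writing $\Pi:=I-uu^\top$, we obtain from \eqref{eq:invariance} and \eqref{eq:bfgs} that
\[
P+D_+=\mathcal B(P+D;a,b)=\Pi(P+D)\Pi+uu^\top+O(t).
\]
Since $Pu=u$, we have $\Pi P\Pi+uu^\top=P$, so $D_+=\Pi D\Pi+O(t)$. As in the classical analysis (cf.~\cite{BDM,JM}), Pythagoras' theorem gives $\|\Pi D\Pi\|_F^2\le\|D\Pi\|_F^2=\|D\|_F^2-\|Du\|^2$. Because $D=O(1)$, it follows that
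\begin{equation}\label{eq:gain}
\Phi_+^2\le\Phi^2-4\kappa^2\|Du\|^2+O(t).
\end{equation}

\emph{(iii) The error ratio.}
Substituting $e=e_+-s$ in \eqref{eq:e} gives
\[
(I+F)e_+=Fs+O(t^2)=\|p\|\,S^{-1}PDu+O(t^2).
\]
Since $\|F\|\le\frac14$, $\|S^{-1}P\|\le1/\sqrt\mu$ and $\|p\|\le\frac32\sqrt L\,t$, taking norms and dividing by $t$ yields $\frac34\rho\le\frac32\kappa\|Du\|+O(t)$. As $Du=O(1)$, squaring gives
\[
\rho^2\le4\kappa^2\|Du\|^2+O(t).
\]
Adding this to \eqref{eq:gain} proves \eqref{eq:onestep}.\qed

\begin{thebibliography}{99}\small

\bibitem{BDM} Broyden, C.G., Dennis, J.E., Mor\'e, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. \textbf{12}, 223--245 (1973)

\bibitem{BN} Byrd, R.H., Nocedal, J.: An analysis of reduced Hessian methods for constrained optimization. Math. Program. \textbf{49}, 285--323 (1991)

\bibitem{DK} Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. \textbf{7}, 1--46 (1970)

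\bibitem{DM} Dennis, J.E., Mor\'e, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comp. \textbf{28}, 549--560 (1974)

\bibitem{HJ} Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)

\bibitem{precond} Huang, B., Su, H., Zhang, L., Zhao, J.: Computing saddle points in stiff problems via a preconditioned high-index saddle dynamics method. arXiv:2603.25390 (2026)

\bibitem{tr} Ji, G., Li, L., Xu, Z., Yin, J.: Trust-region high-index saddle dynamics for ill-conditioned saddle-point computation. arXiv:2611.15709 (2026)

\bibitem{JM} Jin, Q., Mokhtari, A.: Non-asymptotic superlinear convergence of standard quasi-Newton methods. Math. Program. \textbf{200}, 425--473 (2023)

\bibitem{luo} Luo, Y., Zheng, X., Cheng, X., Zhang, L.: Convergence analysis of discrete high-index saddle dynamics. SIAM J. Numer. Anal. \textbf{60}, 2731--2750 (2022)

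\bibitem{NO} Nocedal, J., Overton, M.L.: Projected Hessian updating algorithms for nonlinearly constrained optimization. SIAM J. Numer. Anal. \textbf{22}, 821--850 (1985)

\bibitem{RN} Rodomanov, A., Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods. Math. Program. \textbf{194}, 159--190 (2022)

\bibitem{pathway} Yin, J., Wang, Y., Chen, J.Z.Y., Zhang, P., Zhang, L.: Construction of a pathway map on a complicated energy landscape. Phys. Rev. Lett. \textbf{124}, 090601 (2020)

\bibitem{hisd} Yin, J., Zhang, L., Zhang, P.: High-index optimization-based shrinking dimer method for finding high-index saddle points. SIAM J. Sci. Comput. \textbf{41}, A3576--A3595 (2019)

\bibitem{YZZ} Yin, J., Zhang, L., Zhang, S.: Hybrid Newton--BFGS high-index saddle dynamics for accelerating saddle-point searches. arXiv:2611.07692 (2026)

\bibitem{scs} Yin, J., Zhang, L., Zhang, Z.: Subspace curvature-scaling high-index saddle dynamics for accelerating ill-conditioned saddle point searches. arXiv:2607.03030 (2026)

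\end{thebibliography}
\end{document}
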